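# Sharp Approximation Thresholds for Kernel PCA with Projection Consensus Constraints on Rings and Binary Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Yang, Shi and Huang decentralize kernel PCA by asking neighboring nodes to agree only on projections onto local spans. We determine how well the resulting nonconvex program can be solved in the worst case. On a ring of $J$ nodes, approximating its value within $(2-\varepsilon)\ln J$ is NP-hard. On a complete binary tree, no polynomial-time algorithm achieves $(2-\varepsilon)\ln\ln J$ unless NP has quasi-polynomial-time algorithms. Both bounds hold for the Gaussian kernel and for algorithms that see all the data. The hard data sets are high-dimensional, with polynomially many samples per node. Both constants are optimal: a randomized centralized algorithm achieves $(2+\varepsilon)\ln J$ on every large network and $(2+\varepsilon)\ln D$ on every tree of large depth $D$. The main tool is a construction in which projection constraints copy, amplify and test a vector as it travels through the network.

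## 1 Introduction

Kernel principal component analysis (kPCA, [2]) seeks the direction in a feature space along which $N$ samples vary most. For data $X$ and a feature map $\phi$, it solves

$$\max_z\ \|\phi(X)^\top z\|^2\quad\text{s.t.}\quad \|z\|\le1. \tag{1}$$

The optimal value is the top eigenvalue of the kernel matrix, so (1) is tractable.

Now let the samples be spread over $J$ nodes, where node $j$ stores $X_j$ and has neighborhood $\Omega_j$. He et al. [1] observed that ordinary consensus fails here, because each node can represent only directions in the span of its own samples. They require agreement of projections instead. With $K_j=\phi(X_j)^\top\phi(X_j)$ and $P_j=\phi(X_j)K_j^{-1}\phi(X_j)^\top$, their ADMM is designed for the program [1, Section 4.1]

$$\mathrm{OPT}=\max_{\alpha_j,z_j}\ \sum_{j=1}^J\|K_j\alpha_j\|^2\quad\text{s.t.}\quad \phi(X_j)\alpha_j=P_jz_q\ \ (q\in\Omega_j),\qquad \|z_j\|\le1. \tag{2}$$

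Their convergence analysis concerns the decrease of an augmented Lagrangian. A natural improvement would be a guarantee on the objective value reached. We determine how strong such a guarantee can be, for any polynomial-time method. Our contributions are these.

- On rings, the topology in which each node talks to its nearest neighbors, the approximation threshold of (2) is $2\ln J$. The lower bound assumes $\mathrm P\ne\mathrm{NP}$.
- On complete binary trees, the threshold is $2\ln\ln J$. The lower bound assumes that NP has no quasi-polynomial-time algorithms.
- Maximizing the top eigenvalue over the positive semidefinite completions of a block-banded matrix with $J$ block rows is NP-hard within $(2-\varepsilon)\ln J$.

The matching algorithms are randomized. The lower bounds extend to randomized algorithms under the randomized versions of the two assumptions. All results concern the value of (2) on worst-case data, and make no claim about independent samples or fixed input dimension.

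Section 2 reviews earlier work and Section 3 states the results. Section 4 gives the algorithm, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related works

Distributed kPCA with a coordinator is studied in [3], and the fine-grained complexity of central kPCA in [4]. We know of no earlier complexity result for (2).

Program (2) maximizes a convex quadratic form over an intersection of centered ellipsoids. For $m$ arbitrary ellipsoids, Nemirovski, Roos and Terlaky [5] obtained a logarithmic ratio by rounding a semidefinite relaxation. Our bound for general networks is their argument, and the improvement on trees adds a repair step. For $m$ arbitrary slabs, Brieden [6] ruled out constant factors. Varadarajan, Venkatesh, Ye and Zhang [7] ruled out $(\log m)^{c}$ for some $c>0$, assuming that NP has no quasi-polynomial-time algorithms. Those instances have no network structure.

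We need a local, error-tolerant form of slab hardness with a sharp constant, and prove it as an auxiliary step. It starts from label cover [8], [9], [10]. Its tests are a signed version of Feige's partition systems [8], and they are derandomized in small groups in the spirit of [11]. Our network construction is analogous to the use of ancillas and postselection in quantum computation [12].

Positive semidefinite completion is easy on chordal patterns such as bands, where the determinant can also be maximized efficiently [13]. Corollary 5 shows that the top eigenvalue behaves differently.

## 3 The projection consensus program

### 3.1 Problem Background and Notations

The network is undirected and connected. We take $j\in\Omega_j$, as in the experiments of [1]. The kernel matrix $K$ of all samples is positive definite with unit diagonal. Let $C_q$ be the set of samples stored in $\Omega_q$. The *scores* of a solution are $f_j=K_j\alpha_j$, and $f\in\mathbb R^N$ is their concatenation.

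**Lemma 1.** *The feasible score vectors of (2) are exactly those with*

$$f_{C_q}f_{C_q}^\top\preceq K_{C_q}\quad\text{for all }q, \tag{3}$$

*and the objective is $\|f\|^2$.*

*Proof.* Two vectors in the span of $\phi(X_j)$ coincide exactly when they have the same inner products with $\phi(X_j)$. So the equality constraint says $f_j=\phi(X_j)^\top z_q$. Finally, a vector $v$ equals $\Phi^\top z$ for some $\|z\|\le1$ if and only if $vv^\top\preceq\Phi^\top\Phi$. ∎

Condition (3) also makes sense for singular $K$, and it is monotone in $K$.

### 3.2 Challenges in proving a lower bound

The ellipsoids in (3) are far from arbitrary. They all come from one kernel matrix, and they interact only through neighbors. Any component that one node does not store can be chosen freely by the next. On a binary tree, moreover, a root-to-leaf path has only $O(\log J)$ nodes. A hard instance must therefore be spread over the branches and kept consistent across them.

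We overcome these obstacles with one observation. If a node stores many orthonormal directions, their squared scores sum to at most one, so most scores are nearly zero. We encode linear equations as such directions and carry them to a common node, away from the variables they involve.

### 3.3 What can be pursued in polynomial time?

An approximation within $\varrho$ is a number in $[\mathrm{OPT}/\varrho,\mathrm{OPT}]$. The lower bounds use rational data and the Gaussian kernel $\exp(-\|x-x'\|^2/2)$. In the hard instances, $N$, the input dimension and the condition number of $K$ are polynomial in $J$.

**Theorem 2.** *Fix $\varepsilon>0$ and an integer $\Delta\ge1$. On rings of $J$ nodes, each linked to the $\Delta$ nearest nodes on either side, approximating $\mathrm{OPT}$ within $(2-\varepsilon)\ln J$ is NP-hard. The same holds on paths.*

**Theorem 3.** *Fix $\varepsilon>0$. On complete binary trees with $J$ nodes, no polynomial-time algorithm approximates $\mathrm{OPT}$ within $(2-\varepsilon)\ln\ln J$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\operatorname{polylog}n})$.*

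**Theorem 4.** *Fix $\varepsilon>0$. Given $K$, a randomized polynomial-time algorithm finds a feasible solution of expected value at least*

- *$\mathrm{OPT}/((2+\varepsilon)\ln J)$ on any network with $J\ge J_0(\varepsilon)$ nodes;*
- *$\mathrm{OPT}/((2+\varepsilon)\ln D)$ on any rooted tree of depth $D\ge D_0(\varepsilon)$.*

**Corollary 5.** *Consider symmetric matrices with $J$ block rows of arbitrary sizes, in which the blocks within distance two of the diagonal are specified. For every fixed $\varepsilon>0$, it is NP-hard to approximate the maximum of $\lambda_{\max}$ over positive semidefinite completions within $(2-\varepsilon)\ln J$.*

## 4 Rounding algorithm for projection consensus

### 4.1 Algorithm

Solve, to relative accuracy $o(1)$, the relaxation

$$\max\ \operatorname{tr}F\quad\text{s.t.}\quad F\succeq0,\qquad\operatorname{tr}(K_{C_q}^{-1}F_{C_q})\le1\ \text{ for all }q.$$

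Its value is at least $\mathrm{OPT}$ by Lemma 1. Draw $v\sim\mathcal N(0,F)$. For a threshold $t>1$, set

$$Q_q=v_{C_q}^\top K_{C_q}^{-1}v_{C_q},\qquad z_q=t^{-1/2}\phi(X_{C_q})K_{C_q}^{-1}v_{C_q}.$$

Then $\|z_q\|^2=Q_q/t$, and $\phi(X_j)^\top z_q=v_j/\sqrt t$ for $j\in\Omega_q$.

On a general network, take $t=(2+\varepsilon/2)\ln J$. Call all nodes *good* if $\max_qQ_q\le t$. Output the $z_q$ in that case, and zero otherwise.

On a tree, take $t=(2+\varepsilon/2)\ln D$. Call $q$ *good* if $Q_{q'}\le t$ whenever $q'$ is $q$ or an ancestor of $q$. Good nodes keep $z_q$. Working downward, every other node copies the vector of its parent, and a root that is not good takes zero.

*Proof of Theorem 4.* The general output is clearly feasible. On a tree, the two vectors on an edge are either both original or identical. They therefore have the same projections onto the spans of both endpoints, so this output is feasible too. In both cases a good node $j$ has scores $v_j/\sqrt t$.

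Each $Q_q$ is a Gaussian quadratic form whose nonnegative eigenvalues sum to at most one. Hence $\mathbb Ee^{sQ_q}\le(1-2s)^{-1/2}$ for $0<s<1/2$, which gives $\Pr(Q_q>t)\le\sqrt t\,e^{(1-t)/2}$. A union bound over $J$ or $D+1$ nodes shows that each node fails to be good with probability at most some $p=o(1)$.

Since $\mathbb E\|v_j\|^4\le3(\mathbb E\|v_j\|^2)^2$, Cauchy–Schwarz shows that the expected value is at least $(1-\sqrt{3p})\operatorname{tr}F/t$. ∎

### 4.2 Discussion

The algorithm is centralized, and its purpose is to show that the lower bounds are tight. The gain on trees comes from the absence of cycles as well as from small diameter. Indeed, join each node of a path to its own leaf of a balanced binary tree. The result has degree three and diameter $O(\log J)$. No new neighborhood contains two path nodes, so the proof of Theorem 2 applies to it unchanged.

## 5 Hardness analysis

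Both lower bounds pass through one intermediate problem. A *block instance* consists of

- a rational subspace $\mathcal L\subseteq(\mathbb R^d)^B$, where $B=2^g$;
- for each block $b\le B$, vectors $a_{b,1},\dots,a_{b,m}\in\{0,\pm1\}^d$ such that $\mathcal P_b=\{y:|a_{b,i}^\top y|\le1\ \forall i\}$ lies in $[-1,1]^d$;
- seminorms $\|y\|_b^2=\sum_i\mu_{b,i}y_i^2$ with rational weights in $[0,1]$.

It is *satisfiable* if some $x\in\mathcal L$ has $x_b\in\mathcal P_b$ for all $b$ and $\operatorname{avg}_b\|x_b\|_b^2=1$. It is *$(\sigma,L)$-sound* if

$$\operatorname{avg}_b\|y_b\|_b^2\le\sigma+L\big(\operatorname{avg}_b\|x_b-y_b\|^2\big)^{1/2}\quad\text{for all }x\in\mathcal L,\ y_b\in\mathcal P_b.$$

### 5.1 Embedding a block instance in a network

A network *realizes* a tree $\mathcal T$ if distinct nodes are assigned to the edges of $\mathcal T$ so that:

- **(R1)** for each vertex of $\mathcal T$, the nodes of its incident edges lie in one neighborhood;
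- **(R2)** the assigned nodes in any neighborhood belong to edges incident to a single vertex of $\mathcal T$.

**Lemma 6.** *Let a block instance, $L\ge1$ and $\xi\in(0,1)$ be given, and put $h=\lfloor\log_2m\rfloor+1$. There are $R\le(2d(g+1)hL/\xi)^{O(1)}$ and an explicit rooted tree $\mathcal T$ of depth $R(g+m+1)+1$, with at most two children per vertex, which is a path if $B=1$. For any network realizing $\mathcal T$, one can compute Gaussian-kernel data and a number $V>0$, in time polynomial in $J$ and the instance size, such that:*

- *if the instance is satisfiable, then $\mathrm{OPT}\ge(1-\xi)V$;*
- *if it is $(\sigma,L)$-sound with $\sigma\le1$, then $\mathrm{OPT}\le(\sigma+\xi)V$.*

*Proof.* Let $\gamma$ be the largest power of $1/2$ with $(h+4)\gamma^2d\le\xi/4$. Set

$$\Gamma=20hd+11(g+1),\qquad\kappa=\frac{\xi}{40L},\qquad\tau=\frac{\kappa\gamma}{\Gamma},\qquad R=\lceil32/\tau^4\rceil.$$

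**The tree.** Vertices of $\mathcal T$ are called *steps*. They send vectors, called *wires*, to steps below them. A *module* has three layers.

1. One *source* emits a wire of dimension $Bd$.
2. Below it, $g$ levels of *splits* form a complete binary tree. Each split receives a wire and emits two wires of half the dimension, one to each child.
3. Below these, each block $b$ has a path of $m$ *tests*, one for each $a_{b,i}$. The first test receives the $d$-dimensional wire of the block. The path lists, in preorder, the vertices of an auxiliary binary tree of depth less than $h$. Each test emits a $d$-dimensional wire to each of its auxiliary children.

The tree $\mathcal T$ begins with an idle root, followed by one module of generation 1. For $r<R$, a module of generation $r+1$ hangs below the last test of every block of generation $r$. Idle leaves hang below the blocks of generation $R$.

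**Directions.** A *register* is a separate group of coordinates in one large Euclidean space. Every wire is a register. A split or test $s$ with incoming wire $y_s$ also owns a register $w_s$ of the same dimension. A test owns a further scalar register $t_s$.

The registers *born* at $s$ are those it owns and the wires $y',y''$ it emits. Their *allowed* values form a subspace, defined as follows, with absent wires omitted:

- at a source, $y'\in\mathcal L$;
- at a split, $(y',y'')=\sqrt2\,w_s$;
- at a test with vector $a$, $y'=y''=w_s$ and $\gamma t_s=a^\top w_s$.

Define three families of unit vectors, called *directions*.

- $\mathcal B_s$ is an orthonormal basis of the orthogonal complement of the allowed subspace, within the registers born at $s$. It is held by every edge between the root and $s$.
- $\mathcal D_s$ consists of the differences of corresponding coordinate vectors of $y_s$ and $w_s$, divided by $\sqrt2$. It is held by every edge below $s$.
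- $\mathcal Y_s$ consists of the coordinate vectors of $y_s$. It is held by every edge between the step that emits $y_s$ and $s$.

Sources have only $\mathcal B_s$, and idle steps have no directions. Directions in different families are treated as distinct even if they coincide as vectors.

The directions held by one edge are orthonormal. Indeed, the three kinds involve registers born below the edge, registers consumed above it, and wires crossing it, respectively. Different families of one kind involve disjoint registers.

**Data.** Every sample has a *cluster* and an *offset*. For each direction $u$ that an edge holds, its node stores a sample at the point $p_u$ with offset $\tau u$. The cluster of $p_u$ is the generation $r(u)$ of its module. Every edge also stores the *centers* $o_1,\dots,o_R$, where $o_r$ has cluster $r$ and offset zero. Every unassigned node stores one sample in a cluster of its own.

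Let $N_0$ count these samples, and put

$$M=\Big\lceil\frac{4N_0}{\xi R\tau^2\gamma^2}\Big\rceil,\qquad V=MR\tau^2\gamma^2.$$

For each block $b$ of each module of generation $r$, consider the edge entering its first test. For the $i$th coordinate vector $u$ of the incoming wire, add $\lceil MB^{-r}\mu_{b,i}\rceil$ *extra* samples at $p_u$ to this edge. Let $N$ be the total number of samples, and put $\delta=\tau^4/(225N^3)$.

Let $K^0$ be the Gaussian kernel of the offsets within each cluster, and zero between clusters. Place sample $i$ at

$$\Lambda\,\mathbf e_{\mathrm{cluster}(i)}+\mathrm{offset}(i)+\zeta\,\mathbf e_i,\qquad \Lambda^2=\ln(4N/\delta),\quad e^{-\zeta^2}=1-\delta,$$

where the $\mathbf e$'s are new orthonormal vectors. After rounding the coordinates to rationals of logarithmic length, the kernel matrix $K$ is within $\delta/2$ of $(1-\delta)K^0+\delta I$ in operator norm. Thus

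$$(1-\delta)K^0+\tfrac\delta2I\preceq K\preceq K^0+2\delta I. \tag{4}$$

The matrix $K^0$ has the feature map

$$\Phi(o_r)=(\mathbf e_r,0,0),\qquad\Phi(p_u)=e^{-\tau^2/2}\big(\mathbf e_{r(u)},\ \tau u,\ \tau^2\psi(u)\big),$$

where $\psi(u)^\top\psi(u')=\sum_{i\ge2}\tau^{2i-4}(u^\top u')^i/i!$. Here $\|\psi(u)\|\le1$, and orthogonal directions have orthogonal images under $\psi$. The features of unassigned nodes are orthogonal to all others.

**Completeness.** Let $x$ witness satisfiability. In every module, give the source wire the value $\gamma x/\sqrt B$, and propagate it through the allowed subspaces with $w_s=y_s$. Every wire then has norm at most $\gamma\sqrt d$, block $b$ receives $\gamma x_b$, and $|t_s|\le1$.

Let $z_s$ carry these values on $y_s$, on the registers born at $s$, and on the wires passing through $s$. Let it be zero elsewhere. In preorder, at most $h$ wires pass through a step. Hence $\|z_s\|^2\le1+(h+4)\gamma^2d\le1+\xi/4$.

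Consider an edge from $s$ to its child $s'$, and the directions it holds.

- For $\mathcal B_\nu$, the vector $z_s$ vanishes on the registers born at $\nu$, while $z_{s'}$ vanishes there or takes an allowed value. Both are orthogonal to $\mathcal B_\nu$.
- For $\mathcal D_\nu$, the vector $z_{s'}$ vanishes on $y_\nu,w_\nu$, while $z_s$ vanishes there or has $y_\nu=w_\nu$. Both are orthogonal to $\mathcal D_\nu$.
- On a wire crossing the edge, the two vectors agree.

So the vectors $(0,z_s,0)/\sqrt{1+\xi/4}$ define consistent scores. By (R2), these scores satisfy (3) for $K^0$, and by (4) their multiple by $\sqrt{1-\delta}$ satisfies (3) for $K$. Generation $r$ has $B^r$ blocks, so the extra samples alone give

$$\mathrm{OPT}\ge\frac{(1-\delta)e^{-\tau^2}}{1+\xi/4}\,V\ge(1-\xi)V.$$

**Soundness.** Let $f$ be feasible for $K$. By (R1) and (4), each step $s$ has a vector $Z_s=(c_s,z_s,\zeta_s)$ of norm at most one with the following property. Every sample at a point $p$ on an incident edge has score within $\sqrt{2\delta}$ of $\Phi(p)^\top Z_s$.

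The edges holding a given point form a connected set. Fix one sample at each point $p$ and call its score $F(p)$. Then all scores at $p$, and all values $\Phi(p)^\top Z_s$ with $s$ incident to an edge holding $p$, are within $\theta=5N\sqrt\delta$ of $F(p)$. Define

$$\hat c_r=F(o_r),\qquad\hat z(u)=\big(e^{\tau^2/2}F(p_u)-\hat c_{r(u)}\big)/\tau.$$

We have $\|\hat c\|\le1+\theta\sqrt R\le2$. For an edge incident to $s$, the expression for $\Phi$ gives

$$\Big(\sum_{u\text{ held by the edge}}\big(\hat z(u)-u^\top z_s\big)^2\Big)^{1/2}\le\tau+\frac{3\theta\sqrt N}{\tau}\le2\tau. \tag{5}$$

In particular, $\sum_u\hat z(u)^2\le4$ on every edge.

Let $\beta_s$ and $\beta'_s$ be the norms of $\hat z$ restricted to $\mathcal B_s$ and $\mathcal D_s$. Let $\hat y_s$ be its restriction to $\mathcal Y_s$, and put $\rho_s=\beta_s+\beta_s'+\tau$. The top edge holds every $\mathcal B_s$, and a leaf edge holds every $\mathcal D_s$ above it. Therefore

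$$\sum_s(\beta_s^2+\beta_s'^2)\le8\quad\text{along every root-to-leaf path.} \tag{6}$$

By (5), the part of $z_s$ born at $s$ is within $\beta_s+2\tau$ of an allowed value $(w_*,t_*,y'_*,y''_*)$. Also, the $y_s$ and $w_s$ parts of $z_s$ differ by at most $\sqrt2(\beta'_s+2\tau)$. Applying (5) to the wires as well, we obtain

$$\|\hat y_s-w_*\|\le7\rho_s,\qquad\|\hat y'-y'_*\|,\ \|\hat y''-y''_*\|\le4\rho_s,\qquad|t_*|\le1+2\rho_s.$$

Consequently,

$$\begin{aligned}
\text{source:}\quad&\operatorname{dist}(\hat y',\mathcal L)\le4\rho_s;\\
\text{split:}\quad&\|(\hat y',\hat y'')/\sqrt2-\hat y_s\|\le11\rho_s;\\
\text{test:}\quad&\|\hat y'-\hat y_s\|,\ \|\hat y''-\hat y_s\|\le11\rho_s,\qquad|a^\top\hat y_s|\le\gamma+9\sqrt d\,\rho_s.
\end{aligned} \tag{7}$$

Fix a module. Let $\hat y_b$ be the wire entering block $b$. Let $E_b$ be the maximum of $\rho_s$ over the tests of $b$ and the source and splits above it in the module. Put $\bar E^2=\operatorname{avg}_bE_b^2$.

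Every test is reached from the first by fewer than $h$ copies. So (7) gives $|a_{b,i}^\top\hat y_b|\le\gamma+20h\sqrt d\,E_b$ for all $i$. Dividing $\hat y_b$ by this bound yields $y_b\in\mathcal P_b$ with

$$\|\hat y_b/\gamma-y_b\|\le20hd\,E_b/\gamma. \tag{8}$$

Let $Y^{(i)}$ be the concatenation of the $2^i$ wires obtained after $i$ levels of splits, multiplied by $2^{-i/2}$. By (7), $\|Y^{(i+1)}-Y^{(i)}\|\le11\bar E$ and $\operatorname{dist}(Y^{(0)},\mathcal L)\le4\bar E$. Since $Y^{(g)}=B^{-1/2}(\hat y_b)_b$, combining this with (8) gives $x\in\mathcal L$ such that

$$\big(\operatorname{avg}_b\|x_b-y_b\|^2\big)^{1/2}\le\Gamma\bar E/\gamma. \tag{9}$$

Now choose a uniform generation $r$, then a uniform module and block in it. Equivalently, take the $r$th block on a random root-to-leaf path. By (6),

$$\mathbb EE_b^2\le24/R+3\tau^2\le4\tau^2.$$

Soundness and (9) give $\mathbb E\|y_b\|_b^2\le\sigma+2L\kappa$. By (8),

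$$\big(\mathbb E\|\hat y_b/\gamma\|_b^2\big)^{1/2}\le\sqrt{\sigma+2L\kappa}+2\kappa.$$

An extra sample for coordinate $i$ has score at most $\tau|\hat y_{b,i}|+|\hat c_r|+\theta$ in absolute value. Moreover,

$$\sqrt d\,\big((\mathbb E\hat c_r^2)^{1/2}+\theta\big)\le\sqrt d\,(2/\sqrt R+\theta)\le\sqrt d\,\tau^2\le\tau\gamma\kappa.$$

Every squared score is at most one, so the ordinary samples and the rounding of multiplicities contribute at most $2N_0$. Altogether,

$$\|f\|^2\le V\big(\sqrt{\sigma+2L\kappa}+3\kappa\big)^2+2N_0\le V(\sigma+20L\kappa)+\tfrac\xi2V=(\sigma+\xi)V.\qquad∎$$

### 5.2 Constructing hard block instances

The next lemma supplies the constant 2. A *selection* over a finite set $\Theta$ is a sequence $(s_c,\omega_c)_{c\le L}$ with $s_c\in\{0,\pm1\}$ and $\omega_c\in\Theta$. The indices $c$ are called *cells*, and expectations over $\Theta$ are uniform.

**Lemma 7.** *Let $\eta\le1/8$ be a power of $1/2$. For every sufficiently large power of two $L$, put $k=\eta L$. One can list at most $e^{(1+\eta)k/2}(k|\Theta|)^{O_\eta(1)}$ selections, in time polynomial in this bound, with the following property. If $Y_1,\dots,Y_L:\Theta\to\mathbb R$ satisfy $\sum_cs_cY_c(\omega_c)\le1$ for every listed selection, then*

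$$\min_c\mathbb EY_c^2\le\frac1{(1-4\eta)^2kL}.$$

*Proof.* Duplicating elements evenly, assume $|\Theta|\ge k^2/\eta$. Put $k'=(1-4\eta)k$, and suppose that $\mathbb EY_c^2>\eta/k'^2$ for all $c$. Shrink each $k'Y_c$ by a constant factor to obtain $\tilde Y_c$ with $\mathbb E\tilde Y_c^2=\eta$. We list two families and derive a contradiction.

*Large values.* Fix a power of two $A\ge32$ such that $\ln(2ea^3/\eta^2)\le a/2$ for all $a\ge A$. Embed $\Theta$ in $\mathbb Z_p$ for a prime $|\Theta|\le p\le2|\Theta|$.

Take every power of two $a\in[A,k]$ and every progression $S=\{\alpha+\beta j:0\le j<a^2/\eta\}$ in $\mathbb Z_p$. List the selections with exactly $k/a$ nonzero signs, whose corresponding $\omega_c$ lie in $S\cap\Theta$. For each $a$ there are at most $p^2(2ea^3/\eta^2)^{k/a}\le p^2e^{k/2}$ of them.

These constraints imply that fewer than $k/a$ cells take a value $|\tilde Y_c|>a$ on $S$. In particular, $|\tilde Y_c|\le k$ everywhere.

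Let $\pi_c=\Pr(|\tilde Y_c|>a)\le\eta/a^2$. A random progression has pairwise independent terms. Its number of hits on $\{|\tilde Y_c|>a\}$ has mean $\lambda\in[\pi_ca^2/(2\eta),1]$, so it hits with probability at least $\lambda/(1+\lambda)\ge\pi_ca^2/(4\eta)$. Hence $\sum_c\pi_c\le4\eta k/a^3$. Summing over $a$,

$$\sum_c\mathbb E\big[\tilde Y_c^2\,\mathbf 1\{|\tilde Y_c|>A\}\big]\le\sum_a16\eta k/a\le\eta k.$$

Thus the truncations $Y'_c=\tilde Y_c\mathbf 1\{|\tilde Y_c|\le A\}$ satisfy $\sum_c\mathbb EY_c'^2\ge(1-\eta)k$.

*Bounded values.* For a power of two $H$, put $v=\eta H$, $U=e^A\sqrt v$ and $W=\lceil e^{(1+\eta/2)v/2}\rceil$. Choose $H=H(\eta)$ so large that

$$2U\le\eta v,\qquad2W\le e^{(1+\eta)v/2},\qquad\tfrac38We^{-v/2-4U}\ge\ln(1/\eta).$$

Divide the cells into $k/v$ groups of size $H$. A *candidate* is an element of $(\{\pm1\}\times\Theta)^H$. For every $W$-tuple of candidates, list all selections that use one of them, or its negative, in each group. There are at most $(2|\Theta|)^{HW}e^{(1+\eta)k/2}$ such selections.

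For a uniform candidate and group $j$, consider the sums over that group

$$S_j=k'\sum_cs_cY_c(\omega_c),\qquad S'_j=\sum_cs_cY'_c(\omega_c).$$

Let $v_j\le v$ be the variance of $S_j'$, and put $v_j'=(1-\eta)v_j$. Since $\cosh x\ge1+x^2/2$ and $\mathbb EY_c'^2\le\eta$,

$$\Psi(\lambda):=\ln\mathbb Ee^{\lambda S_j'}\ge\lambda^2v_j'/2\qquad(0\le\lambda\le2).$$

By convexity, $\Psi'(\lambda)=v_j'$ for some $\lambda\in[0,2]$. Under the exponential tilt with this parameter, $S_j'$ has mean $v_j'$ and variance at most $e^{2A}v=U^2$. Chebyshev's inequality and removal of the tilt give

$$\Pr(S_j'\ge v_j'-2U)\ge\tfrac34e^{\Psi(\lambda)-\lambda v_j'-4U}\ge\tfrac34e^{-v/2-4U}.$$

Kahane's contraction principle [14, Theorem 4.4] states that multiplying the terms of a Rademacher sum by numbers in $[-1,1]$ increases its two-sided tail probabilities by a factor of at most two. Applying it conditionally on the $\omega_c$ gives $\Pr(|S_j|\ge v_j'-2U)\ge\frac38e^{-v/2-4U}$.

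Among $W$ independent candidates, the largest $|S_j|$ therefore reaches $v_j'-2U$ with probability at least $1-\eta$. It follows that

$$\sum_j\mathbb E\max|S_j|\ge(1-\eta)\big((1-\eta)^2k-\eta k\big)>k'.$$

But the listed selections force $\sum_j\max|S_j|\le k'$ for every tuple, a contradiction. ∎

A *label cover* instance is a bipartite multigraph with a map $\pi_e:\Sigma\to\Sigma$ on each edge. Its value is the largest fraction of edges on which $\pi_e$ sends the left label to the right label. We use two published results.

- **(LC1)** [10, Corollary 1.4]. For instances of size $n$ with $|\Sigma|\le n$, distinguishing value $1$ from value at most $(\log n)^{-5}$ is NP-hard.
- **(LC2)** [8], [9]. There is $c>0$ such that a 3SAT formula of size $n$ can be mapped, in time $n^{O(\ell)}$, to an instance with right degree $5^\ell$ and $|\Sigma|\le7^\ell$. Its value is $1$ if the formula is satisfiable, and at most $2^{-c\ell}$ otherwise.

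Give each edge a variable $y_e\in\mathbb R^\Sigma$. Let $\mathcal L_0$ be the subspace in which $y_e$ depends only on the left endpoint of $e$.

**Lemma 8.** *Let $\eta,L,k$ be as in Lemma 7. For each right vertex $b$, one can list at most $e^{(1+\eta)k/2}(k|\Sigma|\deg b)^{O_\eta(1)}$ constraints $|a^\top(y_e)_{e\ni b}|\le1$, with coefficients in $\{0,\pm1\}$, that imply $\|y_e\|\le1$ and have two further properties.*

- *If the value is $1$, some $y\in\mathcal L_0$ satisfies all constraints and has $\|y_e\|=1$ for every $e$.*
- *If the value is at most $\nu$, then every $y$ satisfying all constraints and every $x\in\mathcal L_0$ obey*

$$\operatorname{avg}_e\|y_e\|^2\le\frac1{(1-4\eta)^2k}+L\sqrt\nu+L\big(\operatorname{avg}_e\|y_e-x_e\|^2\big)^{1/2}.$$

*Proof.* Take a family of at most $2|\Sigma|$ sign vectors $\chi\in\{\pm1\}^\Sigma$ with uncorrelated coordinates, from a Hadamard matrix. Impose $|\chi^\top y_e|\le1$ for all $\chi$ and $e$. Averaging the squares gives $\|y_e\|\le1$.

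Take also a pairwise independent family of at most $(2|\Sigma|L)^2$ hash functions $\mathsf h:\Sigma\to[L]$. Let $\Theta$ be the set of pairs $(e,\chi)$ with $e\ni b$, and define

$$Y_c^{\mathsf h}(e,\chi)=\sum_{l:\ \mathsf h(\pi_e(l))=c}\chi(l)\,y_e(l).$$

Impose $|\sum_cs_cY^{\mathsf h}_c(\omega_c)|\le1$ for every $\mathsf h$ and every selection from Lemma 7. Each coordinate occurs in only one cell, so the coefficients lie in $\{0,\pm1\}$.

Given a perfect labeling, let $y_e$ indicate the label of the left endpoint. At $b$, only the cell containing the label of $b$ has $Y_c^{\mathsf h}\ne0$, and its values are $\pm1$. So all constraints hold.

For the second claim, put

$$v_b(\beta)=\operatorname{avg}_{e\ni b}\sum_{l:\ \pi_e(l)=\beta}y_e(l)^2,\qquad v_b=\sum_\beta v_b(\beta)\le1.$$

Then $\mathbb E(Y_c^{\mathsf h})^2=\sum_{\beta:\mathsf h(\beta)=c}v_b(\beta)$. Pairwise independence gives

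$$\mathbb E_{\mathsf h}\sum_c\Big(\mathbb E(Y_c^{\mathsf h})^2-\frac{v_b}L\Big)^2\le\sum_\beta v_b(\beta)^2\le\max_\beta v_b(\beta).$$

Choose $\mathsf h$ for which the inner sum is at most its mean. Lemma 7 then yields

$$v_b\le\frac1{(1-4\eta)^2k}+L\max_\beta\sqrt{v_b(\beta)}. \tag{10}$$

Project each $x_e$ onto the unit ball. This keeps $x$ in $\mathcal L_0$ and does not increase $\|y_e-x_e\|$. Define $\bar v_b(\beta)$ from $x$ as $v_b(\beta)$ was defined from $y$. The triangle inequality gives

$$\sqrt{v_b(\beta)}\le\sqrt{\bar v_b(\beta)}+\big(\operatorname{avg}_{e\ni b}\|y_e-x_e\|^2\big)^{1/2}.$$

Label each left vertex $l$ with probability at least $x_e(l)^2$, and label each $b$ by a maximizer of $\bar v_b$. This shows $\mathbb E_b\max_\beta\bar v_b(\beta)\le\nu$, where $b$ is the right endpoint of a uniform edge. Averaging (10) and applying Jensen's inequality finishes the proof. ∎

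### 5.3 Proofs of the lower bounds

Fix $\eta$ small in terms of $\varepsilon$, and let $C$ be large in terms of $\eta$. In both proofs $\nu=O(k^{-5})$, so Lemma 8 gives $\sigma=(1+o(1))(1-4\eta)^{-2}/k$. We apply Lemma 6 with $\xi=k^{-2}$. The two cases are then separated by the factor

$$(1-o(1))(1-4\eta)^2k. \tag{11}$$

*Proof of Theorem 2.* Start from (LC1), and choose a power of two $k\in[C\ln n,2C\ln n]$. Put all edge variables and constraints in a single block, with $\mathcal L=\mathcal L_0$ and each weight equal to the reciprocal of the number of edges. By Lemma 8, the block instance is satisfiable in one case and $(\sigma,L)$-sound in the other.

We have $d\le n^2$ and $m\le e^{(1+\eta)k/2}n^{O_\eta(1)}$. For large $n$, also $R\le n^{O(1)}$ with an absolute exponent. Our choice of $C$ makes both powers of $n$ at most $e^{\eta k}$.

The tree $\mathcal T$ is a path with $S=R(m+1)+1$ edges. On a ring with $J=2\Delta(S+1)$ nodes, assign these edges to positions $2\Delta,4\Delta,\dots,2\Delta S$. Conditions (R1) and (R2) hold. The same assignment with $\Delta=1$ works on a path.

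Now $J$ is polynomial in $n$, and $\ln J\le(\frac12+3\eta)k$ for large $n$. Hence (11) exceeds $(2-\varepsilon)\ln J$. ∎

*Proof of Theorem 3.* Start from (LC2). Choose a power of two $k\in[C\ln\ln n,2C\ln\ln n]$, and take $\ell=O(\log k)$ with $2^{-c\ell}\le k^{-5}$.

Form one block for each of the $n'$ right vertices. Pad to $B=2^g<2n'$ blocks, using blocks of weight zero whose polytope is the cube. Let $\mathcal L$ impose $\mathcal L_0$ on the original blocks, and give these blocks weights $5^{-\ell}B/n'\le1$. Repeat constraints so that all blocks have the same number $m$. Then $\operatorname{avg}_b\|y_b\|_b^2=\operatorname{avg}_e\|y_e\|^2$, so Lemma 8 again gives satisfiability or $(\sigma,L)$-soundness.

The parameters satisfy

$$d\le k^{O(1)},\qquad m\le e^{(1+\eta)k/2}k^{O_\eta(1)},\qquad g=O(\ell\log n)\le e^{2k/C}.$$

Thus $R\le((g+1)k)^{O(1)}\le e^{\eta k}$ for large $n$.

Subdivide every edge of $\mathcal T$ once, and embed the result in the complete binary tree of depth $D=2R(g+m+1)+2$. Assign each edge of $\mathcal T$ to its subdivision vertex. The neighborhood of a step contains exactly the nodes assigned to its incident edges, apart from unassigned nodes. Every other neighborhood contains at most one assigned node. So (R1) and (R2) hold.

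For large $n$ we have $D\le e^{(1/2+3\eta)k}$, which is polylogarithmic in $n$. The reduction therefore takes time $2^{\operatorname{polylog}n}$. Finally, $\ln\ln J=\ln D+O(1)$, so (11) exceeds $(2-\varepsilon)\ln\ln J$. ∎

*Proof of Corollary 5.* Take a path instance from Theorem 2, with $K$ rounded to a rational matrix that still has unit diagonal and satisfies (4). Specify the entries lying in some $C_q\times C_q$. These are the blocks within distance two of the diagonal.

If $K'$ is a positive semidefinite completion, its top eigenvector scaled to squared norm $\lambda_{\max}(K')$ satisfies $ff^\top\preceq K'$, and hence (3).

Conversely, let $f$ satisfy (3). The specified part of $K-ff^\top$ is positive semidefinite on every clique of a chordal pattern. By [13], any such partial matrix has a positive semidefinite completion $Q$. Then $Q+ff^\top$ completes the specified part of $K$ and has top eigenvalue at least $\|f\|^2$. So the maximum equals $\mathrm{OPT}$, and Theorem 2 applies. ∎

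## 6 Conclusion

Replacing exact consensus by consensus of projections turns an eigenvalue problem into a program whose worst-case approximability depends on the network. Under the stated complexity assumptions, the threshold is $2\ln J$ on rings and $2\ln\ln J$ on complete binary trees, even for the Gaussian kernel. A stronger polynomial-time guarantee for the ADMM of [1], or for any other solver of (2), therefore needs assumptions on the data. Two questions remain open here: whether the binary-tree bound holds under $\mathrm P\ne\mathrm{NP}$ alone, and what the threshold is in fixed input dimension.
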